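# Estimating Surface Normals in Noisy Point Clouds with Many Close Sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal estimation when many sheets of a surface pass through the same neighborhood, at arbitrarily small distances from one another. The surface is a closed embedded $C^2$ hypersurface in $\mathbb R^{d+1}$, not necessarily connected. Its curvature is at most $\kappa$, and its area within distance $1/\kappa$ of the query point is at most $K\kappa^{-d}$. The samples form a Poisson process whose density is within a fixed factor of $\rho$, and each sample is displaced by at most $\sigma$. For $K$ above a constant, we show that the best possible worst-case angular error is
$$\min\Big\{1,\ \kappa K^{\frac{d-1}{2d}}\rho^{-1/d}+\sqrt{K\kappa\sigma}\Big\},$$
up to a factor $K^{o(1)}$ and a logarithm. The upper bound is attained by counting close pairs of points, without knowledge of $K$ or $\rho$. At low noise, the method succeeds at densities polynomially below those needed to decide on which side of the surface a point lies.

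*Keywords:* normal estimation; noisy point cloud data; close sheets; reach; birthday paradox; minimax rates.

## 1. Introduction

Most algorithms for point cloud data (PCD) start from an estimate of the normal at each point. The usual estimate is the normal of a plane fitted to the nearby points [13]. Mitra, Nguyen and Guibas [19] bounded its error in terms of the curvature $\kappa$, the sampling density $\rho$ and the noise, and used the bound to choose the neighborhood size.

Their analysis also assumes that the neighborhood meets the surface in a single disk. Much of the later theory secures this by requiring the sample spacing to be smaller than the *reach*, the distance from the surface to its medial axis. Thin plates and folded or rolled materials can violate this requirement even when they are almost flat. If many sheets fill a ball evenly, the covariance of the points in the ball is nearly isotropic, and the nearest neighbors of a sample may all lie on other sheets.

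We ask how well normals can be estimated with no separation between the sheets. Scale space so that $\kappa=1$. Let $K$ bound the area of the surface in the unit ball around the query point, so that $K$ plays the role of the number of sheets. Define
$$R(K,\rho,\sigma)=\Big(\frac{K^{(d-1)/2}}{\rho}\Big)^{1/d}+\sqrt{K\sigma}. \tag{1}$$
We consider closed embedded hypersurfaces, Poisson samples with density between $\rho$ and $A\rho$ for a fixed $A>1$, and displacements of size at most $\sigma$. We prove the following for every $\eta>0$.

- One algorithm achieves error $C_\eta K^{\eta}R$, up to a logarithm, even under adversarial displacements. It also reports a valid bound on its own error (Theorem 1).
- For $K$ above a constant, no algorithm guarantees error below $c_\eta\min\{1,K^{-\eta}R\}$, even when the displacements are independent and have mean zero (Theorem 2).

For noise-free plane curves, the number of strands therefore costs only a factor $K^{o(1)}$. For surfaces in $\mathbb R^3$ it costs $K^{1/4+o(1)}$. The table compares the densities needed for three goals when there is no noise and $K$ is large.

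| Goal | Density $\rho$ | In $\mathbb R^3$ |
|---|---|---|
| Normal error tending to zero | $K^{(d-1)/2+o(1)}$ | $K^{1/2+o(1)}$ |
| Inside–outside queries, even with gaps of order $1/K$ | at least $cK^{d/2}$ | at least $cK$ |
| Sample spacing below the reach | at least $cK^{d}$ | at least $cK^2$ |

The second row is proved in Section 3.5. The third holds because area $K$ in a unit ball forces the reach to be $O(1/K)$.

The upper bound rests on two facts. Sheets that do not cross are nearly parallel wherever they are close, so all the sheets near the query point carry information about its normal. Also, by the birthday paradox, some of these sheets receive pairs of samples much closer than the typical spacing, and such pairs reveal the common direction. For the lower bound we construct random stacks of sheets that hide this direction from every statistic below the birthday threshold.

### 1.1. Related Work

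Voronoi methods estimate normals under sampling conditions tied to the local feature size [4, 7]. Aamari and Levrard [2] found the minimax rates for tangent spaces under a lower bound on the reach and small noise. Results for larger noise [3, 6, 17, 21] also assume such a lower bound. For a single disk with identically distributed noise, the bound of [19] reaches $(\kappa\sigma)^{2/3}$ at high density. This is better than (1) in that narrower model.

Aamari and Levrard also proved that, without a reach bound, tangent spaces cannot be estimated uniformly in codimension three or more [2, Theorem 1]. That theorem does not cover hypersurfaces. The closest positive result is by Aamari and Berenfeld [1], who use thin slabs to estimate unions of immersed manifolds and their tangent spaces without a reach bound. They treat the complexity of the union as a constant. Greengard and Stucchio [12] reconstruct plane curves at separation $\delta$ from samples at spacing $O(\sqrt\delta)$, but take the tangents as input. Huang et al. [14] give a practical method for close sheets. To our knowledge, the optimal dependence on the number of sheets has not been determined before, and no earlier guarantee covers densities at which the sheets cannot be resolved.

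Several of our tools are borrowed. Lemma 1 is a geometric form of Glaeser's inequality [10]. Collision counts come from distribution testing [11], and directional pair counts are classical in spatial statistics [20]. The Fourier expansion in Section 3.4 follows the smoothing argument for lattices [18], and stacks of hyperplanes with a hidden direction appear in [5]. Lemma 5 adapts Kahane's moment method [15]. Lemma 6 uses Dobrushin's induction for polymer models [8].

### 1.2. Paper Overview

Section 2 describes the model and the method, and bounds the error. Section 3 proves the lower bound and discusses special cases. Section 4 lists the remaining questions.

## 2. Normal Estimation by Counting Pairs

### 2.1. Modeling

Fix $d\ge1$ and $A>1$, and put $D=d+1$. We take the query point $O$ as the origin and set $\kappa=1$. For general $\kappa$, replace $\rho$ by $\rho\kappa^{-d}$ and $\sigma$ by $\kappa\sigma$. An *instance* with parameters $K\ge1$, $\rho\ge1$, $\sigma\ge0$ consists of the following.

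- A compact embedded $C^2$ hypersurface $M\subset\mathbb R^D$ without boundary, possibly disconnected. Its principal curvatures lie in $[-1,1]$, its area in the unit ball around $O$ is at most $K$, and its distance from $O$ is at most $\sigma$.
- A Poisson process of *samples* on $M$. Its intensity measure $\mu$ has density between $\rho$ and $A\rho$ with respect to area. This density need not be continuous.
- A displacement of each sample by at most $\sigma$, which may depend on all the samples. The displaced points form the PCD.

We write $\nu(y)$ for a unit normal at $y\in M$. Angles are taken between undirected lines. The *error* of a unit vector $u$ is the largest angle between $u$ and $\nu(x_0)$ over all $x_0\in M$ with $|x_0|\le\sigma$.

The letters $C,c$ denote positive constants that depend only on $d$ and $A$ and may change between occurrences. The constants $C_\eta,c_\eta$ may also depend on $\eta$.

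### 2.2. Pair Counting Method

For each candidate normal $u$, fix orthonormal coordinates $(x,z)\in\mathbb R^d\times\mathbb R$ with $u$ as the $z$-axis. The *window* of size $\theta$ is
$$U(\theta)=[-\theta,\theta)^d\times[-\theta^2,\theta^2).$$
Throughout Section 2, the numbers $\theta,a,b,\Lambda$ are integer powers of two.

Let $\varepsilon\in(0,1/2]$ be the allowed failure probability. For each $a\le1$, let $L_a$ be the least odd integer above $C_0\log(2/(a\varepsilon))$, where $C_0$ is a large constant. Assign the data points independently and uniformly to $L_a$ groups. In each group, count the ordered pairs of distinct data points in $U(2\theta)$ whose difference lies in $[-2a,2a]^d\times[-2b,2b]$. Let $T(\theta;a,b)$ be the median of these counts.

Choose nested sets $\mathcal N_a\subset\mathcal N_{a/2}$ of unit vectors, with $|\mathcal N_a|\le Ca^{-d}$, such that every direction is within angle $a$ of $\mathcal N_a$. A *trial* is a tuple $(u,\theta,a,\Lambda)$ with
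$$u\in\mathcal N_a,\qquad \Lambda\ge2,\qquad \Lambda a\le\theta\le1,\qquad 2\sigma\le a\theta .$$
A trial compares the pairs in a thin slab with those in a slab $\Lambda$ times thicker. If the sheets cross the slabs steeply, the thin slab receives only an $O(1/\Lambda)$ share. The constants $C_*$ and $C_1$ below are fixed in the analysis.

**Algorithm 1.** Estimates the normal at $O$ and bounds the error.

1. For each trial, put $b=a\theta$. Accept the trial if
$$T(\theta;a,b)>\frac{C_*}{\Lambda}\big(T(8\theta;a,\Lambda b)+1\big).$$
2. Choose an accepted trial with the smallest $\Lambda\theta$. Return $\hat u=u$ and $\hat\alpha=\min\{\pi/2,\,C_1\Lambda\theta\}$.
3. If no trial is accepted, return any $\hat u$ and $\hat\alpha=\pi/2$.

Only finitely many trials need to be examined. If $\sigma>0$, then $a\ge2\sigma$. If $\sigma=0$, the data points are almost surely distinct, and acceptance requires two of them within distance $Ca$.

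### 2.3. Normals of Nearby Sheets

We use the standard local graph property of closed surfaces of bounded curvature (see, for example, [9, Chapter 2]). Suppose a unit vector $u$ makes an angle at most $1/10$ with $\nu(y)$. Then $M$ contains a graph through $y$ over the open disk of radius $1/4$ in $u^\perp$ centered at the projection of $y$, and the Hessian of this graph has norm at most $2$. Since $M$ is embedded, the graph is an open subset of $M$. For $u=\nu(y)$ we call it the *patch* at $y$.

**Lemma 1.** *Let $p,y\in M$. Suppose that the components of $y-p$ tangent and normal to $M$ at $p$ have lengths at most $r$ and $t$. Then $\angle(\nu(p),\nu(y))\le C(r+\sqrt t)$.*

*Proof.* Let $\beta$ be the angle and let $\ell=|y-p|>0$. We first show that $\beta\le C\sqrt\ell$. Suppose instead that $\sin\beta\ge C'\sqrt\ell$ for a large constant $C'$.

Let $F(w)$ be the signed height of a point $w$ above the patch at $p$. Then $|F(y)|\le2\ell$ and $|\nabla F(w)-\nu(p)|\le2|w-p|$. The patch at $y$ contains a curve $\gamma$ with $\gamma(0)=y$, $|\gamma'(0)|=1$, $\langle\gamma'(0),\nu(p)\rangle=\sin\beta$ and $|\gamma'(s)-\gamma'(0)|\le2|s|$. For $|s|\le4\ell/\sin\beta$ we get
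$$(F\circ\gamma)'(s)\ge\sin\beta-C(|s|+\ell)\ge\tfrac12\sin\beta .$$
Hence $F(\gamma(s))=0$ for one such $s$, so $\gamma(s)$ lies in the patch at $p$. That patch is open in $M$. Thus $F\circ\gamma$ vanishes near $s$, which contradicts the bound on its derivative.

For the general claim we may assume $r<1/4$. Let $p'$ be the point of the patch at $p$ with the same tangential coordinates as $y$. Then $\angle(\nu(p),\nu(p'))\le2r$ and $|y-p'|\le t+r^2$. Apply the first part to $p'$ and $y$. ∎

From now on, fix $x_0\in M$ with $|x_0|\le\sigma$, and let $\alpha=\angle(u,\nu(x_0))$. Suppose that $\sigma\le\theta^2\le1$ and $y\in M\cap U(\theta)$. Then $y-x_0$ has length at most $C\theta$, and its component along $\nu(x_0)$ is at most $C(\theta\alpha+\theta^2)$. Lemma 1 gives
$$\angle(\nu(y),\nu(x_0))\le C\big(\theta+\sqrt{\theta\alpha}\big). \tag{2}$$
This also holds, trivially, for $\theta>1$.

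### 2.4. Analysis of the Collision Sums

An *$(a,b)$-cell* is a translate of $[0,a)^d\times[0,b)$ by an element of $a\mathbb Z^d\times b\mathbb Z$. For $a\le\theta$ and $b\le\theta^2$ these cells tile $U(\theta)$. Define the *collision sum*
$$S(\theta;a,b)=\sum_{(a,b)\text{-cells }q\subset U(\theta)}\mu(q)^2 .$$
It is nondecreasing in each of its three arguments. We first consider a wrong direction $u$.

**Lemma 2.** *There is a constant $C_1$ such that every trial with $\alpha\ge C_1\Lambda\theta$ satisfies, with $b=a\theta$,*
$$S(4\theta;a,b)\le\frac C\Lambda\,S(8\theta;a,\Lambda b).$$

*Proof.* For large $C_1$, inequality (2) gives $\angle(u,\nu(y))\ge\alpha/2$ on $M\cap U(8\theta)$. On this set the tangential gradient $v=\nabla_Mz$ therefore has length at least $\alpha/4$.

Consider the flow on $M$ of the field $v/|v|^2$. It raises $z$ at unit rate and has speed at most $4/\alpha$. By the curvature bound, its divergence is at most $C/\alpha^2$ in absolute value. Recall that $\Lambda b=\Lambda a\theta\le\theta^2$. For large $C_1$, it follows that up to time $\Lambda b$ the flow moves points of $M\cap U(4\theta)$ by less than $a$ and changes areas by a factor of at most $2$.

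Let $q\subset U(4\theta)$ be an $(a,b)$-cell. Let $q'$ be the $(a,\Lambda b)$-cell containing it, and let $q''\subset U(8\theta)$ be the union of $q'$ and its $3^D-1$ neighbors. The images of $M\cap q$ at times $0,b,\dots,(\Lambda-1)b$ lie in $q''$. They are disjoint because their ranges of $z$ are disjoint. Hence $\mu(q)\le(2A/\Lambda)\mu(q'')$, and
$$\sum_q\mu(q)^2\le\frac{2A}\Lambda\sum_{q'}\mu(q')\mu(q'')\le\frac{2A\,3^D}{\Lambda}\,S(8\theta;a,\Lambda b).$$
The last step uses $st\le(s^2+t^2)/2$. ∎

Now consider a nearly correct direction, with $\alpha\le c_0$ and $\sigma\le c_0^2$ for a small constant $c_0$. By (2) and the local graph property, each point of $M\cap U(c_0)$ lies on a graph over $\{|x|<1/8\}$ that is contained in $M$. We call these graphs *sheets*.

The set of $x$ at which two sheets agree is both open and closed, so distinct sheets are disjoint. Each sheet lies in the unit ball and has area at least $c$. There are therefore at most $C_3K$ sheets, for a constant $C_3$. Let $k(\theta)$ be the number of sheets that meet $U(\theta)$.

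Suppose that $\alpha\le\theta\le c_0$ and $2\sigma\le\theta^2$. Then $k(\theta)\ge1$, because $x_0\in U(\theta)$. By (2) and the Hessian bound, a sheet $z=g(x)$ that meets $U(\theta)$ satisfies
$$|g(x)-g(x')|\le C_2\theta\,|x-x'|_\infty\qquad\text{on }[-\theta,\theta]^d. \tag{3}$$
We take $C_2\ge4$ to be a power of two. Over this cube the sheet then stays in $U(C_2\theta)$.

**Lemma 3.** *Let $\alpha\le\theta\le c_0$, $2\sigma\le\theta^2$ and $a\le\theta$. Then:*

*(a) $S(\theta;a,a\theta)\le C\,k(\theta)^2\rho^2\theta^{2d}$;*

*(b) $S(C_2\theta;a,a\theta)\ge c\,k(\theta)\rho^2\theta^da^d$;*

*(c) if $\Lambda\ge2$ and $\Lambda a\le\theta$, then $S(\theta;a,\Lambda a\theta)\le C\Lambda^{-d}S(C_2\theta;\Lambda a,\Lambda a\theta)$.*

*Proof.* (a) The sum is at most $\mu(U(\theta))^2$, and each sheet has mass at most $C\rho\theta^d$ in $U(\theta)$.

(b) Divide $[-\theta,\theta)^d$ into $(2\theta/a)^d$ cubes of side $a$. Over each cube, each of the $k(\theta)$ sheets has mass at least $\rho a^d$. By (3), this mass is shared among at most $C$ cells, so the squares of the shares sum to at least $c\rho^2a^{2d}$. Finally, $\mu(q)^2$ is at least the sum of the squared masses of the individual sheets in $q$.

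(c) Let $q\subset U(\theta)$ be an $(a,\Lambda a\theta)$-cell, and let $q'$ be the $(\Lambda a,\Lambda a\theta)$-cell containing it. Let $q''\subset U(C_2\theta)$ consist of $q'$, the $C_2$ cells above it and the $C_2$ cells below it. If $j$ sheets meet $q$, then $\mu(q)\le Cj\rho a^d$. By (3), these sheets stay in $q''$ over the whole base of $q'$, so $\mu(q'')\ge j\rho(\Lambda a)^d$. Thus $\mu(q)\le C\Lambda^{-d}\mu(q'')$. Now sum as in Lemma 2. ∎

### 2.5. Estimating the Collision Sums

**Lemma 4.** *Let $a\le\min\{1,\theta\}$, $b\le\theta^2$ and $2\sigma\le\min\{a,b\}$. With probability at least $1-2e^{-cL_a}$,*
$$\frac{S(\theta;a,b)}{2L_a^2}-C\ \le\ T(\theta;a,b)\ \le\ C\,\frac{S(4\theta;a,b)}{L_a^2}. \tag{4}$$

*Proof.* Before displacement, the groups are independent Poisson processes with intensity $\mu/L_a$. Fix one group. Let $N_q$ be its number of samples in the cell $q$, and put $N=\sum_{q\subset U(\theta)}N_q(N_q-1)$. Every pair counted by $N$ is also counted by the method, whatever the displacements are.

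With $\lambda_q=\mu(q)/L_a$, the mean of $N$ is $s=\sum\lambda_q^2=S(\theta;a,b)/L_a^2$. Its variance is
$$\sum_q(4\lambda_q^3+2\lambda_q^2)\le4s^{3/2}+2s.$$
Chebyshev's inequality gives $N\ge s/2-C$ with probability at least $0.9$.

Conversely, a counted pair comes from two samples in $U(4\theta)$ whose cell indices differ by at most $3$ in each coordinate. The expected number of such pairs is at most $7^DS(4\theta;a,b)/L_a^2$. By Markov's inequality, their number is at most ten times this with probability at least $0.9$.

Both events depend only on the undisplaced samples of the group, so they are independent across groups. Hoeffding's inequality gives the claim for the median. ∎

There are at most $Ca^{-d-1}$ trials for each $a$. If $C_0$ is large, a union bound shows that, with probability at least $1-\varepsilon$, (4) holds for both statistics of every trial. Call this event $\mathcal E$.

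### 2.6. Error Bound for the Estimated Normal

**Theorem 1.** *Let $L=\log(2K\rho/\varepsilon)$. On every instance of Section 2.1, with probability at least $1-\varepsilon$, the error of $\hat u$ is at most $\hat\alpha$, and*
$$\hat\alpha\le C_\eta K^\eta\,R(K,\rho/L,\sigma)\qquad\text{for every }\eta>0 .$$
*Besides the curvature bound, Algorithm 1 needs to know only $d$, $A$, $\sigma$ and $\varepsilon$.*

*Proof.* We work on $\mathcal E$.

*Accepted trials are accurate.* Suppose a trial has $\alpha\ge C_1\Lambda\theta$. By (4) and Lemma 2,
$$T(\theta;a,b)\le\frac{C\,S(8\theta;a,\Lambda b)}{\Lambda L_a^2}\le\frac C\Lambda\big(T(8\theta;a,\Lambda b)+1\big).$$
Take $C_*$ to be the last constant. The trial is then rejected. This holds for every choice of $x_0$, so the error of $\hat u$ is at most $\hat\alpha$.

*Consequence of a rejection.* By (4), a rejected trial satisfies
$$S(\theta;a,a\theta)\le CL_a^2+\frac C\Lambda\,S(32\theta;a,\Lambda a\theta).$$
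Put $B=32C_2$, and suppose that $\alpha\le\theta$ and $B\theta\le c_0$. Monotonicity and Lemma 3(c) at scale $32\theta$ give
$$S(\theta;a,a\theta)\le CL_a^2+C\Lambda^{-D}\,S(B\theta;\Lambda a,\Lambda a\cdot B\theta). \tag{5}$$

*A chain of trials.* Let $n=\lceil3/\eta\rceil$. We use two large constants $\Lambda_0$ and $\Gamma$, which depend on $\eta$ and are chosen in this order. Let $\Lambda$ and $\theta_*$ be the least powers of two with
$$\Lambda\ge\max\{\Lambda_0,(C_3K)^{1/n}\},\qquad \theta_*\ge\Gamma\Lambda^2R(K,\rho/L,\sigma).$$
Since $\Lambda^3\le C_\eta K^\eta$, it suffices to prove $\hat\alpha\le C_\eta\Lambda\theta_*$. We may assume $B^{n(n+4)}\theta_*\le c_0$, as otherwise this follows from $\hat\alpha\le\pi/2$.

Choose $u\in\mathcal N_{\theta_*}$ with $\alpha\le\theta_*$. On the $n+1$ scales $B^{i(n+4)}\theta_*$, $0\le i\le n$, the function $k(\cdot)$ is nondecreasing with values in $[1,\Lambda^n]$. So one of the first $n$ scales, say $\vartheta$, satisfies
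$$k(B^{n+4}\vartheta)\le\Lambda k,\qquad\text{where }k=k(\vartheta).$$
Let $J$ be the least integer with $\Lambda^J\ge\Lambda^3k$. Then $J\le n+3$ and $\Lambda^J\le\Lambda^4k$. For $0\le j\le J$ put
$$\theta_j=B^{j+1}\vartheta,\qquad a_j=\Lambda^{j-J}\theta_*,\qquad S_j=S(\theta_j;a_j,a_j\theta_j).$$
For large $\Gamma$ we have $a_j\theta_j\ge\theta_*^2/(\Lambda^4C_3K)\ge2\sigma$. Hence $(u,\theta_j,a_j,\Lambda)$ is a trial for each $j<J$. If one of these trials is accepted, the proof is complete.

*The trials cannot all be rejected.* Suppose they are. For large $\Lambda_0$, the factor $C\Lambda^{-D}$ in (5) is at most $1/2$. Iterating (5) gives
$$S_0\le CL_{a_0}^2+(C\Lambda^{-D})^JS_J .$$
Put $H=k\rho^2\theta_*^{2d}\Lambda^{-Jd}$. Lemma 3(b) at scale $\vartheta$ and monotonicity give $S_0\ge cH$. Lemma 3(a) gives
$$(C\Lambda^{-D})^JS_J\le C_\eta\,\Lambda^{2-J}k\,H\le C_\eta H/\Lambda ,$$
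where this $C_\eta$ does not depend on $\Lambda_0$ or $\Gamma$. For large $\Lambda_0$ we conclude that $H\le CL_{a_0}^2$.

Since $a_0\ge c_\eta K^{-4}\rho^{-1}$, we have $L_{a_0}\le C_\eta L$, uniformly in $\Gamma\ge1$. On the other hand,
$$H\ge\rho^2\theta_*^{2d}\,k^{1-d}\Lambda^{-4d}\ge c\,\Gamma^{2d}L^2 .$$
For large $\Gamma$ this is a contradiction. ∎

Theorem 1 also gives normals at all the data points. Suppose that the area bound holds in every unit ball, and that each sample is displaced independently according to a law that depends only on its position. Run the algorithm at each data point, with that point left out. By the Mecke formula [16], the expected number of points at which the conclusion fails is at most $\varepsilon\mu(M)$.

## 3. Limits of Normal Estimation

We use Le Cam's two-point argument. Suppose two random instances both have $O\in M$, and their normals at $O$ are two fixed lines at angle $2t$. Suppose also that the laws of their data are within total variation distance $1/3$. Then every estimator has error at least $t$ with probability at least $1/3$ on some instance.

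### 3.1. Modeling

Fix a smooth closed convex hypersurface with curvatures in $[0,1/2]$ that contains the flat piece $[-2,2]^d\times\{0\}$. Its parallel surfaces at signed distances in $[-1,1]$ are disjoint and convex, and have curvatures at most $1$.

Let $k\ge1$ be an integer, let $\delta=2/(2k+1)$, and let $0<\theta\le1$. Take the parallel surfaces at distances $j\delta\theta^2$ for $|j|\le k$. We modify them only in the box $[-\theta,\theta]^d\times[-\theta^2,\theta^2]$. In this box we use rescaled coordinates $y=(x,z)\in[-1,1]^D$, which stand for the point $(\theta x,\theta^2z)$.

We replace the flat pieces $z=j\delta$ by graphs $-1<g_{-k}<\dots<g_k<1$. Each $g_j$ is $C^2$ on $\mathbb R^d$ and equals $j\delta$ outside $(-1,1)^d$. Its first and second derivatives are at most $C\omega$, where $\omega$ is a small constant. The rescaling preserves second derivatives and multiplies slopes by $\theta$. The resulting surface is therefore embedded, has curvatures at most $1$ in absolute value, and has total area at most $K_0k$ for a constant $K_0=K_0(d)$. Unless stated otherwise, $k=\lfloor K/K_0\rfloor$.

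Outside the box we sample with density $\rho_0=\sqrt A\,\rho$ and add no noise. Put
$$\lambda=\rho_0\theta^d/\delta . \tag{6}$$
Inside the box, each graph will carry an intensity between $(1-C\omega)\lambda\delta\,dx$ and $(1+C\omega)\lambda\delta\,dx$. For small $\omega$, the density per unit of true area then lies in $[\rho,A\rho]$.

Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^D$, and supported in $(-3/2,3/2)^D$. The two hypotheses are indexed by $\iota\in\{0,1\}$. They differ by the tilt
$$h(y)=\omega x_1\chi(2y).$$

### 3.2. Effect of Noise

Define walls
$$b_j(x)=(j-\tfrac12)\delta+\iota\,h\big(x,(j-\tfrac12)\delta\big),\qquad -k\le j\le k+1,$$
and let $g_j=(b_j+b_{j+1})/2$. Sample the graph of $g_j$ with intensity $\lambda(b_{j+1}-b_j)\,dx$. Move each sample vertically to a uniformly random point between its two walls. These displacements are independent, have mean zero, and have true length at most $\delta\theta^2$.

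Under both hypotheses, the data in the box form a Poisson process of constant intensity $\lambda$. Yet $g_0(x)=\iota\omega x_1$ near $0$, so the normals at $O$ differ by $\arctan(\omega\theta)$. For $\sigma>0$, the choice $\theta=\min\{1,\sqrt{\sigma/\delta}\}$ gives the lower bound
$$c\min\{1,\sqrt{K\sigma}\}. \tag{7}$$

We can also use these two surfaces with $k=1$, no displacement, and $\theta=c\rho^{-1/d}$. The box is then empty with probability at least $2/3$, which gives the lower bound
$$c\rho^{-1/d}. \tag{8}$$
This settles the case $d=1$.

### 3.3. Random Stacks of Sheets

Now let $d\ge2$, and use no displacement. Fix $0<\eta<1/12$ and put
$$\beta=D/2-2D\eta>1 .$$
In Sections 3.3 and 3.4, constants may depend on $\eta$, and distances are taken in the sup norm. We write $\ell(I)$ for the side of a cube $I$, and $e(t)=e^{2\pi it}$.

Let $\Omega=(-1,1)^D\setminus\{0\}$. Its *Whitney cubes* are the maximal half-open dyadic cubes $Q$ at distance at least $10\ell(Q)$ from $\mathbb R^D\setminus\Omega$. They partition $\Omega$, and this distance is at most $21\ell(Q)$.

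For every dyadic cube $I$ contained in a Whitney cube, with center $y_I$, put
$$\psi_{I,0}(y)=\chi\Big(\frac{y-y_I}{\ell(I)}\Big),\qquad \psi_{I,l}(y)=\frac{(y-y_I)_l}{\ell(I)}\,\psi_{I,0}(y)\quad(1\le l\le D).$$
Fix an integer $p\ge D/\eta$. Let the $\gamma_{I,l}$ be independent, each a sum of $2p$ independent uniform variables on $[-1,1]$. Their characteristic function $\Phi(t)=\mathrm E\,e(t\gamma_{I,l})$ is an even power of a sinc function, so
$$0\le\Phi(t)\le\min\{1,C|t|^{-2p}\}.$$
Define the random field
$$W=\omega'\sum_I\sum_{l=0}^D\ell(I)^{2+\eta}\,\gamma_{I,l}\,\psi_{I,l}.$$
The supports of each size overlap boundedly, so the series converges in $C^2(\mathbb R^D)$. We choose the constant $\omega'$ so that $\|W\|_{C^2}\le\omega$ always. The field and its first two derivatives vanish outside $\Omega$, and in particular at $0$.

Put $\varphi_\iota=z+\iota h+W$, and let the graph of $g_j$ be the level set $\{\varphi_\iota=j\delta\}$. Let $\mu_\iota$ be the measure on $\Omega$ that equals $\delta\,dx/\partial_z\varphi_\iota$ on each graph. We sample with intensity $\lambda\mu_\iota$. Every value of $W$ meets the requirements of Section 3.1. Moreover $g_0(0)=0$ and $\nabla g_0(0)=(-\iota\omega,0,\dots,0)$, so the normals at $O$ again differ by $\arctan(\omega\theta)$.

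For a Whitney cube $Q$, put
$$F_Q(\xi)=\int_Qe(\xi W(y))\,dy.$$
The birthday exponent comes from the following bound, in which $\|\cdot\|_n$ is the $L^n$ norm over $W$.

**Lemma 5.** *For $|\xi|\ge1$ and every integer $n\ge1$,* $\ \|F_Q(\xi)\|_{2n}\le Cn\,\ell(Q)^\eta\,|\xi|^{-\beta}$.

*Proof.* Let $r$ be the largest power of two not exceeding $|\xi|^{\eta-1/2}$. Then
$$|\xi|\,r^{2+\eta}\ge c|\xi|^\eta. \tag{9}$$
We show that $\|F_Q(\xi)\|_{2n}\le Cnr^D$. The lemma follows by taking the geometric mean of this bound and the trivial bound $\ell(Q)^D$, with weights $1-\eta$ and $\eta$. By the trivial bound, we may also assume $\ell(Q)\ge4r$.

With $n$ of the signs $s_j$ equal to $+1$ and $n$ equal to $-1$,
$$\mathrm E|F_Q(\xi)|^{2n}=\int_{Q^{2n}}\prod_{I,l}\Phi\Big(\omega'\xi\,\ell(I)^{2+\eta}\sum_{j=1}^{2n}s_j\psi_{I,l}(y_j)\Big)\,dy_1\cdots dy_{2n}.$$
All factors lie in $[0,1]$, so we may discard any of them.

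Given the points $y_j$, choose a maximal family of pairs, each made of an *anchor* and a *partner* within distance $2r$ of it, such that the anchors are more than $32r$ apart. Call a remaining point *near* if it is within $32r$ of an anchor, and *lonely* otherwise. By maximality, a lonely point has no other point within $2r$. Fix the role of each index and the matching of anchors to partners. Suppose there are $q$ pairs, and order them by the indices of their anchors.

*Lonely points.* Keep the factor $(I,0)$, where $I$ is the dyadic cube of side $r$ containing the point. No other point lies in the support of $\psi_{I,0}$. By (9), this factor is at most $C|\xi|^{-2p\eta}\le Cr^D$. Different lonely points use different cubes.

*Partners.* Let $t_i$ be the distance from the $i$th anchor to the earlier anchors, with $t_1=\infty$. Let $\ell_i$ be the largest power of two not exceeding $\min\{t_i/4,\ell(Q)\}$, so that $\ell_i\ge4r$. Let $I_i\subset Q$ be the dyadic cube of side $\ell_i$ containing the $i$th anchor. These cubes are distinct, since $I_i$ contains no earlier anchor.

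Keep the factors $(I_i,l)$ for $1\le l\le D$. The function $\psi_{I_i,0}$ equals $1$ at the $i$th partner $w_i$ and vanishes at $w_1,\dots,w_{i-1}$. The product of the $D$ factors is therefore
$$\prod_{l=1}^D\Phi\big(\omega'\xi\,\ell_i^{1+\eta}(\pm w_i+v_i)_l\big),$$
where the vector $v_i$ does not depend on $w_1,\dots,w_i$. Integrate over $w_1\in\mathbb R^D$, then over $w_2$, and so on. At each step the variable appears in only one remaining product. The $i$th step contributes $C(|\xi|\ell_i^{1+\eta})^{-D}$.

*Near points.* Each ranges over a set of volume at most $Cnr^D$.

*Anchors.* Integrate from the last anchor to the first. Since $\ell_i\ge\min\{t_i/8,\ell(Q)\}$ and $t_i>32r$, the integral of $\ell_i^{-D(1+\eta)}$ over the $i$th anchor is at most
$$\ell(Q)^{-D\eta}+Cn\int_{|v|>r}|v|^{-D-D\eta}\,dv\le Cnr^{-D\eta}.$$
By (9), each pair thus contributes at most $Cn|\xi|^{-D}r^{-D\eta}\le Cnr^{2D}$.

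There are at most $4^{2n}$ assignments of roles, and at most $(2n)^q$ matchings for each. Therefore
$$\mathrm E|F_Q(\xi)|^{2n}\le4^{2n}\max_q\,(2n)^q(Cnr^{2D})^q(Cnr^D)^{2n-2q}\le(Cnr^D)^{2n}.\qquad∎$$

Call two Whitney cubes *adjacent* if both meet $3Q''$ for some Whitney cube $Q''$, where $3Q''$ is the concentric cube of triple side. Adjacent cubes have comparable sides, so each cube has at most $\Delta=\Delta(d)$ neighbors. If two disjoint families of cubes contain no adjacent pair between them, the restrictions of $W$ to the two families are independent.

Put $V_Q=\sum_{m\in\mathbb Z\setminus\{0\}}|F_Q(m/\delta)|$. Since $\beta>1$, Lemma 5 gives $\|V_Q\|_n\le Cn\,\ell(Q)^\eta\delta^\beta$ for all $n$. Expand the exponential and use $n^n\le e^nn!$. Provided that $\lambda\delta^\beta$ is small enough, we obtain
$$\|e^{\lambda V_Q}-1\|_{\Delta+1}\le\tau\,\ell(Q)^\eta,\qquad\text{where }\tau=C\lambda\delta^\beta. \tag{10}$$

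### 3.4. Estimating the Likelihood

For a finite set $Y\subset\Omega$ and $m\in\mathbb Z^Y$, put
$$t_\iota(Y,m)=\mathrm E\,e\Big(\sum_{y\in Y}m_y\varphi_\iota(y)/\delta\Big),\qquad f_\iota(Y)=\sum_{m\in\mathbb Z^Y}t_\iota(Y,m).$$
The term $t_\iota$ depends only on the points in the support of $m$. Because $\Phi\ge0$, its absolute value is the same expectation with $W$ in place of $\varphi_\iota$. Hence, for any Whitney cubes $Q_1,\dots,Q_n$, with repetitions allowed,
$$\sum_{m\in(\mathbb Z\setminus\{0\})^n}\int_{Q_1\times\dots\times Q_n}|t_\iota|=\sum_m\mathrm E\prod_jF_{Q_j}(m_j/\delta)\le\mathrm E\prod_jV_{Q_j}<\infty. \tag{11}$$
So the series for $f_\iota$ converges absolutely in $L^1_{\rm loc}(\Omega^n)$.

Using $\varphi_\iota$ as a coordinate in place of $z$, we see that $\mu_\iota$ is the weak limit, as $N\to\infty$, of the Fejér means
$$\sum_{|m|<N}\Big(1-\frac{|m|}N\Big)\,e(m\varphi_\iota(y)/\delta)\,dy .$$
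These are positive measures of uniformly bounded mass. Take $n$-fold products and expectations, and use (11) for dominated convergence. It follows that $\mathrm E\,\mu_\iota^{\otimes n}$ has density $f_\iota$ on $\Omega^n$. In particular, $f_\iota\ge0$ almost everywhere.

From now on $Y$ is a Poisson process of constant intensity $\lambda$ on $\Omega$, and $\mathbf E$ denotes expectation over $Y$. We identify a family $\mathcal U$ of Whitney cubes with its union, and write $f_\iota[\mathcal U]=f_\iota(Y\cap\mathcal U)$. Summing over the number of points gives
$$Z_\iota(\mathcal U):=\mathbf Ef_\iota[\mathcal U]=\mathrm E\exp\big(\lambda(\mu_\iota(\mathcal U)-\operatorname{vol}\mathcal U)\big)>0. \tag{12}$$

We can now specify the two random instances. Under hypothesis $\iota$, draw $W$ from its law reweighted by
$$\exp\big(\lambda(\mu_\iota(\Omega)-\operatorname{vol}\Omega)\big)\big/Z_\iota(\Omega).$$
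The weight cancels the factor $e^{-\lambda\mu_\iota(\Omega)}$ in the law of the Poisson sample. The data in the box therefore have density $f_\iota[\Omega]/Z_\iota(\Omega)$ with respect to the law of $Y$.

This density need not be close to $1$, because $W$ vanishes on the boundary of $\Omega$ and does not hide the sheets there. The next lemma shows that each single cube still has little effect.

**Lemma 6.** *If $\tau$ is small enough, then for every finite family $\mathcal U$ and every $Q\in\mathcal U$,*
$$\mathbf E\big|f_\iota[\mathcal U]-f_\iota[\mathcal U\setminus Q]\big|\le C_4\tau\,\ell(Q)^\eta\,Z_\iota(\mathcal U\setminus Q),\qquad C_4=2^{\Delta+2}\Delta^2 .$$

*Proof.* We drop the index $\iota$, and assume that (10) holds and $C_4\tau\le1/2$. For a finite family $\mathcal X$, let $w(\mathcal X)$ be the sum of $t(Y,m)$ over all $m$ whose support lies in $\mathcal X$ and meets every cube of $\mathcal X$. Sum over the number of support points in each cube. The Mecke formula and (11) give
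$$\mathbf E|w(\mathcal X)|\le\mathrm E\prod_{Q'\in\mathcal X}\big(e^{\lambda V_{Q'}}-1\big)\le\prod_{Q'\in\mathcal X}\tau\,\ell(Q')^\eta. \tag{13}$$
For the second inequality, split $\mathcal X$ into $\Delta+1$ classes of pairwise nonadjacent cubes. Then use Hölder's inequality between classes, independence within classes, and (10).

The difference $f[\mathcal U]-f[\mathcal U\setminus Q]$ consists of the terms whose support meets $Q$. For such a term, let $\mathcal X$ be the connected component of $Q$ among the cubes that the support meets. Let $\mathcal X^+$ be $\mathcal X$ together with its neighbors. The rest of $m$ is an arbitrary integer vector on the points of $\mathcal U\setminus\mathcal X^+$, and $t$ factors by independence. Thus
$$f[\mathcal U]-f[\mathcal U\setminus Q]=\sum_{\substack{\mathcal X\subset\mathcal U\text{ connected}\\ Q\in\mathcal X}}w(\mathcal X)\,f[\mathcal U\setminus\mathcal X^+].$$
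The two factors depend on disjoint parts of $Y$, and the second is nonnegative. Each summand therefore has expected absolute value $\mathbf E|w(\mathcal X)|\cdot Z(\mathcal U\setminus\mathcal X^+)$.

We use induction on $|\mathcal U|$. By the lemma for smaller families, deleting a cube from a proper subfamily of $\mathcal U$ multiplies $Z$ by at most $2$. Hence
$$Z(\mathcal U\setminus\mathcal X^+)\le2^{(\Delta+1)|\mathcal X|}Z(\mathcal U\setminus Q).$$
At most $\Delta^{2n}$ connected families of size $n$ contain $Q$. By (13), the total is at most
$$\ell(Q)^\eta\,Z(\mathcal U\setminus Q)\sum_{n\ge1}(2^{\Delta+1}\Delta^2\tau)^n\le C_4\tau\,\ell(Q)^\eta\,Z(\mathcal U\setminus Q).\qquad∎$$

### 3.5. Error Bound for an Arbitrary Estimator

**Theorem 2.** *Let $d\ge1$, $A>1$, $K\ge K_0(d)$, $\rho\ge1$, $\sigma\ge0$ and $\eta>0$. Consider any estimator, possibly randomized and possibly given all these parameters. There is an instance of Section 2.1 with $O\in M$ on which, with probability at least $1/3$, the angle between the estimate and $\nu(O)$ is at least*
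$$c_\eta\min\{1,\ K^{-\eta}R(K,\rho,\sigma)\}.$$
*In this instance the displacements are independent and have mean zero given the samples. Their laws may depend on position.*

*Proof.* By (7) and (8), it remains to obtain the first term of (1) for $d\ge2$. We use the random stacks of Section 3.3.

Let $\mathcal C$ be the family of Whitney cubes that meet the support of $h$. Each of them either has side at least $c$ or lies within $21\ell(Q)$ of the origin. So $\mathcal C$ contains boundedly many cubes of each size, and $\sum_{Q\in\mathcal C}\ell(Q)^\eta\le C_\eta$.

For a finite family $\mathcal U$, start from $\mathcal U\setminus\mathcal C$ and add the cubes of $\mathcal U\cap\mathcal C$ one at a time. Lemma 6 gives
$$\mathbf E\big|f_\iota[\mathcal U]-f_\iota[\mathcal U\setminus\mathcal C]\big|\le\Big(\prod_{Q\in\mathcal C}\big(1+C_4\tau\ell(Q)^\eta\big)-1\Big)Z_\iota(\mathcal U\setminus\mathcal C)\le C_\eta\tau\,Z_\iota(\mathcal U\setminus\mathcal C).$$
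Let $\mathcal U$ increase to $\Omega$. Since $Y$ is finite, the variables on the left are eventually constant. The right side converges by (12) and bounded convergence. By Fatou's lemma, the inequality holds for $\mathcal U=\Omega$.

Outside $\mathcal C$ we have $\varphi_0=\varphi_1$. Hence $f^\circ=f_\iota[\Omega\setminus\mathcal C]$ and its mean $Z^\circ$ do not depend on $\iota$. After normalizing,
$$\mathbf E\Big|\frac{f_\iota[\Omega]}{Z_\iota(\Omega)}-\frac{f^\circ}{Z^\circ}\Big|\le2C_\eta\tau\qquad(\iota=0,1).$$
The data outside the box are independent of the data inside, and have the same law under both hypotheses. The two laws of the data are therefore within total variation distance $1/3$ whenever $\lambda\le c_\eta\delta^{-\beta}$.

By (6), this condition holds for
$$\theta=\min\Big\{1,\ \big(c_\eta\delta^{1-\beta}/\rho_0\big)^{1/d}\Big\}.$$
Here $1/\delta\ge cK$ and $\beta-1=(d-1)/2-2D\eta$. The normals at $O$ differ by $\arctan(\omega\theta)$. Le Cam's argument, applied with $d\eta/(2D)$ in place of $\eta$, completes the proof. ∎

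We record what the two theorems say in a few extreme cases.

- **Noise-free curves.** The optimal error is $1/\rho$, up to $K^{o(1)}$ and a logarithm. This is the rate for a single isolated curve.
- **Noise-free surfaces in $\mathbb R^3$.** The optimal error is $\min\{1,K^{1/4}\rho^{-1/2}\}$, up to the same factors. For surfaces of total area $V\to\infty$, an expected $V^{3/2+\eta}$ samples make the error tend to zero. In the worst case, $V^{3/2-\eta}$ samples do not.
- **Very high density.** The error is limited by $\min\{1,\sqrt{K\sigma}\}$, the scale at which the noise can blur $K$ sheets into a uniform layer. Mean-zero noise whose law depends on position is as harmful here as adversarial noise, up to $K^{o(1)}$.
- **Normals without the surface.** Let $K$ be large and $\sigma=0$. Take the flat stack $g_j=j\delta$ with $\theta=1$, and the point $O'=(0,\delta/4)$. Raise $g_0$ by a bump of height $\delta/2$ and radius $C\sqrt\delta$. This keeps the curvature at most $1$ and the vertical gaps at least $\delta/2$, and it puts $O'$ on the other side of $M$. If $\rho\le cK^{d/2}$, the modified piece contains no sample with probability at least $2/3$. Every inside–outside test at $O'$ then fails with probability at least $1/3$ on one of the two surfaces. At density $cK^{d/2}$, Theorem 1 already gives normals with error $K^{-1/(2d)+o(1)}$.

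## 4. Conclusions

For Poisson samples of closed embedded hypersurfaces with bounded noise, we have determined the optimal error of normal estimation as a function of curvature, density, noise and area, up to a factor $K^{o(1)}$ and a logarithm. The reach plays no role, and the required density is set by the birthday threshold.

Several questions remain. We do not know whether the factor $K^{o(1)}$ can be removed. The lower bound uses disconnected surfaces and a density that varies within a constant factor, and exactly uniform sampling might allow a better rate. The upper bound relies on the close pairs that random sampling produces, so it does not cover points on a regular grid. We have not optimized the constants or the running time of Algorithm 1, nor tested it on scanned data.
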